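# FIVE LINEAR EQUATIONS CAN FORCE EXPONENTIALLY LONG SOLUTIONS OF INTEGER SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Gally, Pfetsch, and Ulbrich asked whether the solution bounds of Porkolab and Khachiyan for semidefinite programs extend to the mixed-integer case. These bounds on the logarithm of the norm are exponential in general and polynomial for a fixed number of linear constraints. We show that the polynomial bound does not extend. We construct five linear equations with coefficients of $O(\log n)$ bits that have positive semidefinite integer solutions of order $n$, all of which need $2^{\Omega(n)}$ bits. The relaxation is strictly feasible and has a solution of trace $O(n^3)$. In contrast, a feasible system of at most two equations over positive semidefinite integer matrices always has a solution of polynomial length. Finally, an exponential bound does hold for every mixed-integer semidefinite program with rational data whose optimum is attained.

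## 1. Introduction

Mixed-integer semidefinite programs (MISDPs) are usually solved by branch-and-bound, see Gally, Pfetsch, and Ulbrich [5] for a general framework and Dür and Sotirov [3] for many models. On an unbounded relaxation this method need not terminate. For linear problems, one can add variable bounds of polynomial length without losing all optimal solutions, see Schrijver [13]. For continuous semidefinite programs (SDPs), bounds of this kind are due to Porkolab and Khachiyan [10]. Their extension to MISDPs is posed as an open problem in [5, Remark 1(3)].

The result of [10] has two consequences. Exponentially many digits always suffice, and polynomially many suffice if the number of linear constraints on the matrix variable is fixed. Khachiyan and Porkolab [7] extended the first consequence to integer feasibility and to objectives in the integer variables. The exponent in their bound depends on the number of variables, so it does not address the second one. Khachiyan's example, see Ramana [11], has only exponentially long solutions. Such examples are analyzed by Pataki and Touzov [9], and explicit upper bounds are given by Elliott et al. [4]. In these examples, however, the real solutions are already large. By [10], this requires a growing number of constraints.

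The goal of this article is to show that integrality alone can have the same effect. We are not aware of an earlier superpolynomial lower bound for a fixed number of constraints. The main result, stated in Section 3, gives five equations with small coefficients whose positive semidefinite integer solutions all have doubly exponential trace. Section 4 provides tools from algebraic number theory, and Section 5 contains the construction. Section 6 derives consequences for optimization and branch-and-bound. We then prove two complementary upper bounds. Section 7 shows that no such example exists with two equations. Section 8 extends the exponential bound to attained optima of MISDPs whose objective may involve continuous variables.

The construction draws on three known ideas. Scheiderer [12] used Galois conjugation to obtain conditions on rational solutions of an SDP that real solutions need not satisfy. Algebraic integers with all but one conjugate in a bounded window are the basic example of the model sets of Meyer [8]. Allamigeon, Gaubert, and Skomra [1] read $2\times2$ minors as averaging inequalities on a logarithmic scale. The new step is to make five equations imply linearly many others on the integer points, while leaving an unbounded direction in which solutions exist.

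## 2. Notation

We write $[n]:=\{1,\dots,n\}$, and $S_n$ denotes the real symmetric $n\times n$ matrices with inner product $A\bullet B:=\operatorname{Tr}(AB)$. Positive semidefiniteness and definiteness are written as $X\succeq0$ and $X\succ0$. The identity and all-one matrices are $I$ and $J$, and $\operatorname{Diag}(w)$ is the diagonal matrix with diagonal $w$. Logarithms are binary, and the *length* of a number is its binary encoding length. The Fibonacci numbers are $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$.

## 3. Solution Sizes of Integer Semidefinite Programs

We consider the primal form of [5] with all entries integral:

$$
\text{(P-ISDP)}\qquad \inf\,\{C\bullet X \;:\; A_i\bullet X=b_i\ \ \forall i\in[m],\quad X\succeq0,\quad X\in S_n\cap\mathbb Z^{n\times n}\}.
$$

The two known bounds are as follows.

**Proposition 1** (Porkolab and Khachiyan [10]). *Suppose that $m$ linear inequalities with integer coefficients of length at most $\ell$ have a real solution $X\succeq0$ of order $n\ge2$. Then they have one with $\log\|X\|\le \ell\, n^{O(\min\{m,n^2\})}$.*

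**Proposition 2** (Khachiyan and Porkolab [7, Theorem 1.1]). *Let $Y\subseteq\mathbb R^k$ be convex and defined by a first-order formula with at most two quantifier blocks of at most $N$ variables each. Suppose that its polynomials have degree at most $D\ge2$ and integer coefficients of length at most $\ell$. If $Y$ contains an integer point, it contains one of length $\ell\,D^{O(k^4N^2)}$.*

Our main result shows that Proposition 1 fails for integer matrices.

**Theorem 1.** *Let $p\ge17$ be prime, $d:=(p-1)/2$, and $n:=3d$. There are linearly independent integer matrices $A_1,\dots,A_5\in S_n$ and $b\in\mathbb Z^5$, with entries of absolute value $n^{O(1)}$, such that:*

(1) *The system $A_i\bullet X=b_i$, $i\in[5]$, has a real solution $X\succeq0$ with $\operatorname{Tr}(X)\le p^3$.*

(2) *It has an integer solution $X\succ0$.*

(3) *Every integer matrix $X\succeq0$ with $A_i\bullet X=b_i$ for $i\in[4]$ and $A_5\bullet X\le b_5$ satisfies*
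$$\operatorname{Tr}(X)\ge4^{F_{d-4}}.$$

Thus, $\ell=O(\log n)$, and every integer solution has an entry of length $2^{\Omega(n)}$. Adding unconstrained rows and columns and using Bertrand's postulate gives the same conclusion for every sufficiently large $n$.

## 4. Integer Matrices and Real Cyclotomic Fields

Let $\eta:=2\cos(2\pi/p)$. The field $\mathbb Q(\eta)\subset\mathbb R$ is Galois over $\mathbb Q$ with cyclic group of order $d$. Let $\sigma$ be a generator and $\mathcal O$ the ring of algebraic integers of this field. For $\alpha\in\mathcal O$, we write $\alpha_j:=\sigma^j(\alpha)$, with indices modulo $d$. Both $\sum_j\alpha_j$ and $\prod_j\alpha_j$ are integers. In particular,

$$\prod_j|\alpha_j|\ge1\qquad\text{for all }\alpha\in\mathcal O\setminus\{0\}.\tag{1}$$

We use the symmetric matrix $V:=(\eta_{j+k})_{j,k}$ to change coordinates. A matrix $Y\in S_d$ is called *covariant* if its entries lie in $\mathcal O$ and $\sigma(Y_{jk})=Y_{j+1,k+1}$ for all $j,k$.

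**Lemma 1.**

(1) *We have $I\preceq V^2\preceq pI$ and $V^{-1}=(V-2J)/p$.*

(2) *If $X\in S_d$ is integral, then $VXV$ is covariant. If $Y$ is covariant, then $p^2V^{-1}YV^{-1}$ is integral.*

*Proof.* We have $\sum_j\eta_j=-1$, so $VJ=-J$. A product of two different conjugates of $\eta$ is a sum of two conjugates, and the square of a conjugate is 2 plus a conjugate. Hence, $V^2=pI-2J$. This matrix has eigenvalues $p$ and $1$, and $V(V-2J)=pI$.

Let $\Pi$ be the cyclic shift with $\sigma(V)=V\Pi=\Pi^\top V$. A matrix $Y$ over $\mathcal O$ is covariant if and only if $\sigma(Y)=\Pi^\top Y\Pi$. For $Y=VXV$, this is equivalent to $\sigma(X)=X$, that is, to $X$ being rational. Part (2) follows, because $V$ and $pV^{-1}$ have entries in $\mathcal O$ and $\mathcal O\cap\mathbb Q=\mathbb Z$. □

The conjugates of an algebraic integer can all be prescribed coarsely, and all but one can be prescribed to any accuracy. The second fact is a case of the classical strong approximation theorem.

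**Lemma 2.** *Let $w\in\mathbb R^d$.*

(1) *There is $\alpha\in\mathcal O$ with $|\alpha_j-w_j|\le d$ for all $j$.*

(2) *Let $\alpha^\circ\in\mathcal O$, an integer $N\ge1$, an index $i$, and $\delta,T>0$ be given. There is $\alpha\in\alpha^\circ+N\mathcal O$ with $\alpha_i>T$ and $|\alpha_j-w_j|<\delta$ for all $j\ne i$.*

*Proof.* For (1), write $w=Vc$, round $c$ to a nearest integer vector $c'$, and take $\alpha=\sum_kc'_k\eta_k$. The bound follows from $|\eta_k|\le2$.

For (2), let $0<\delta'<1$. Minkowski's theorem for the lattice $V\mathbb Z^d$ gives $\rho\in\mathcal O\setminus\{0\}$ with $|\rho_j|\le\delta'$ for $j\ne i$. By inequality (1), $|\rho_i|\ge1/\delta'$. Apply the first part to the vector with entries $(w_j-\alpha_j^\circ)/(N\rho_j)$ to obtain $\beta\in\mathcal O$. The conjugates of $\alpha^\circ+N\rho\beta$ with index $j\neq i$ are within $Nd\delta'$ of $w_j$. Choose $\delta'$ with $Nd\delta'<\delta/2$. Finally, add $\pm N\rho'$, where $\rho'$ is obtained like $\rho$ with a sufficiently small parameter. This makes conjugate $i$ exceed $T$ and changes the others by less than $\delta/2$. □

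## 5. An Example with Five Equations

**5.1. Construction.** Let $X\in S_{3d}$ have diagonal blocks $X',X'',X'''\in S_d$. For $j$ modulo $d$, define the linear functions

$$x_j:=(VX'V)_{jj},\quad z_j:=(VX'V)_{j-1,j+2},\quad s_j:=(VX''V)_{jj},\quad t_j:=(VX'''V)_{jj}.$$

If $X\succeq0$, then

$$x_j,\ s_j,\ t_j\ge0\qquad\text{and}\qquad z_j^2\le x_{j-1}x_{j+2}.\tag{2}$$

If $X$ is integral, each of these four families consists of the conjugates of one element of $\mathcal O$, by Lemma 1. The two uses of the subscript therefore agree.

Let $E:=\{-2,0,1\}$. Using Lemma 2(1), we fix the following elements.

- An element $\varepsilon\in\mathcal O$ with $1\le|\varepsilon_j|\le p$, such that $\varepsilon_j<0$ exactly for $j\in\{-2,-1,0\}$.
- An element $\omega\in1+2\mathcal O$ with $1\le|\omega_j|\le2p+1$, such that $\omega_j<0$ exactly for $j=0$.
- For each $i\in E$, an element $\lambda^{(i)}\in\mathcal O$ with $|\lambda_i^{(i)}-4p^2|\le d$ and $|\lambda_j^{(i)}|\le d$ for $j\neq i$.

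The elements $\varepsilon$ and $(\omega-1)/2$ are obtained from targets $\pm(d+1)$. The element $\lambda^{(i)}$ approximately selects coordinate $i$. Since $d<p/2$, every $w\in\mathbb R^d$ satisfies

$$\sum_j\lambda_j^{(i)}w_j=0\quad\Longrightarrow\quad|w_i|\le\frac{\|w\|_1}{8p}.\tag{3}$$

Let $L$ be the power of two with $82p^4\le L<164p^4$, and define

$$h_j:=2x_j+2x_{j+2}-z_j+\varepsilon_js_j,\qquad g_j:=Lx_j+\omega_jt_j-p^2.$$

The first four equations are

$$\sum_j\lambda_j^{(i)}h_j=0\quad\forall i\in E,\qquad\qquad\sum_j\lambda_j^{(0)}g_j=0,\tag{4}$$

and the fifth is

$$\Phi(X):=\sum_j\big(g_j+4p^3\varepsilon_jh_j\big)=0.\tag{5}$$

For integral $X$, each left-hand side is the sum of the conjugates of an element of $\mathcal O$, and hence an integer. After multiplication by 2, it therefore has the form $A_i\bullet X-b_i$ with integral $A_i\in S_n$ and $b_i$. All coefficients have absolute value $p^{O(1)}$.

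The linear functions $h_j$ and $g_j+p^2$ are linearly independent, since each contains its own coordinate $s_j$ or $t_j$. The three vectors $(\lambda_j^{(i)})_j$ are independent by diagonal dominance, and $(\lambda_j^{(0)})_j$ is not constant. Thus, $A_1,\dots,A_5$ are linearly independent.

**5.2. Implied Equations.** We first show that the five equations keep all $d$ functions $h_j$ close to zero on the relaxation.

**Lemma 3.** *Let $X\succeq0$ be a real matrix satisfying (4), and let $\xi:=\sum_{j\ne0}x_j$. Then*

$$\Phi(X)\ \ge\ p^4\xi+\tfrac14\|g\|_1+2p^3\|h\|_1-p^3.$$

*Proof.* Write $h_j=r_j+\varepsilon_js_j$ with $r_j:=2x_j+2x_{j+2}-z_j$. For $j\notin E$, none of the indices $j-1$, $j$, $j+2$ is zero. By (2), $|z_j|\le(x_{j-1}+x_{j+2})/2$, so

$$\sum_{j\notin E}|r_j|\le5\xi.$$

Since $s_j\ge0$, we have $\operatorname{sign}(\varepsilon_j)h_j\ge|\varepsilon_j|s_j-|r_j|\ge|h_j|-2|r_j|$. Hence,

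$$\varepsilon_jh_j\ge|h_j|-2p|r_j|.$$

We use this for $j\notin E$. For $i\in E$, implication (3) gives

$$\varepsilon_ih_i\ge|h_i|-(p+1)|h_i|\ge|h_i|-\frac{p+1}{8p}\|h\|_1.$$

Summing and using $3(p+1)/(8p)\le\frac12$, we obtain

$$\sum_j\varepsilon_jh_j\ge\tfrac12\|h\|_1-10p\,\xi.\tag{6}$$

For $j\ne0$, we have $g_j+p^2\ge Lx_j\ge0$, and consequently also $g_j+p^2\ge|g_j|-p^2$. Averaging yields

$$g_j\ge\tfrac12Lx_j+\tfrac12|g_j|-\tfrac32p^2.$$

For $j=0$, implication (3) gives $g_0\ge\frac12|g_0|-\frac14\|g\|_1$. Therefore,

$$\sum_jg_j\ge41p^4\xi+\tfrac14\|g\|_1-p^3.$$

Adding $4p^3$ times (6) proves the claim. □

On integer points, this estimate becomes a system of $d$ exact equations.

**Proposition 3.** *Let $X\succeq0$ be integral and satisfy (4) and $\Phi(X)\le0$. Then $h_j=0$ for all $j$, and $\operatorname{Tr}(X)\ge4^{F_{d-4}}$.*

*Proof.* Lemma 3 gives

$$\xi\le1/p,\qquad\|g\|_1\le4p^3,\qquad\|h\|_1\le\tfrac12.$$

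The $h_j$ are the conjugates of an element of $\mathcal O$, so they vanish by (1). Moreover, (3) gives $|g_0|\le p^2/2$. Since $\omega_0<0$, it follows that

$$Lx_0=g_0+p^2-\omega_0t_0>0.$$

Thus, the $x_j$ are the conjugates of a nonzero element of $\mathcal O$. They are all positive, and $\prod_jx_j\ge1$.

Let $2\le j\le d-3$. Then $\varepsilon_j>0$, so $h_j=0$ and (2) imply

$$2x_j+2x_{j+2}\le z_j\le\sqrt{x_{j-1}x_{j+2}}.$$

In particular, $4x_j^2\le x_{j-1}x_{j+2}$ and $4x_{j+2}\le x_{j-1}$. With $\delta_k:=\log(x_{k-1}/x_k)$, these inequalities read

$$\delta_j\ge2+\delta_{j+1}+\delta_{j+2},\qquad\delta_j\ge2-\delta_{j+1}-\delta_{j+2}.$$

Their average gives $\delta_j\ge2$ for $2\le j\le d-3$. Starting at $j=d-3$ and $j=d-4$, downward induction with the first inequality gives $\delta_j\ge2F_{d-2-j}$. Hence,

$$x_2\le4^{-F_{d-4}}x_1\le4^{-F_{d-4}}/p.$$

All $x_j$ with $j\ne0$ are at most 1, so $x_0\ge1/x_2\ge p\,4^{F_{d-4}}$. Finally, Lemma 1 gives $x_0\le\operatorname{Tr}(VX'V)\le p\operatorname{Tr}(X)$. □

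**5.3. Existence of Integer Solutions.** The implied equations confine $x_1,\dots,x_{d-1}$ to a very thin set. It remains to show that this set is reached by an integer matrix. This uses the fact that $x_0$ is unbounded.

**Proposition 4.** *There is an integer matrix $X\succ0$ with $h_j=g_j=0$ for all $j$.*

*Proof.* Since $\omega\in1+2\mathcal O$ and $L$ is a power of two, there is $x^\circ\in\mathcal O$ with $Lx^\circ\in1+\omega\mathcal O$. Let $z^\circ:=2x^\circ+2\sigma^2(x^\circ)$ and $N:=\prod_j|\varepsilon_j\omega_j|$. The integer $N$ is divisible by $\varepsilon$ and $\omega$ in $\mathcal O$. Thus, for all $x\in x^\circ+N\mathcal O$ and $z\in z^\circ+N\mathcal O$, the numbers

$$s:=\frac{z-2x-2\sigma^2(x)}{\varepsilon},\qquad t:=\frac{1-Lx}{\omega}\tag{7}$$

belong to $\mathcal O$. We choose $x$ and $z$ such that all $x_j$ are positive and

(a) $z_j>2x_j+2x_{j+2}$ for $1\le j\le d-3$;

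(b) $z_j<2x_j+2x_{j+2}$ for $j\in\{-2,-1,0\}$;

(c) $Lx_j<1$ for $j\ne0$, and $Lx_0>1$;

(d) $4z_j^2<x_{j-1}x_{j+2}$ for all $j$.

For $1\le j\le d-1$, define the decreasing real numbers $a_j:=\tau\,2^{4^{d-j}}$, where $\tau>0$ satisfies $La_1<1$. For $2\le j\le d-3$, we have

$$\sqrt{a_{j-1}a_{j+2}}\ge2^{4^{d-j}}a_j>10a_j.$$

By Lemma 2(2) with $i=-2$, there is $z\in z^\circ+N\mathcal O$ with

$$4a_j<z_j<5a_j\quad(1\le j\le d-3),\qquad|z_{-1}|,\,|z_0|<\tfrac12a_{d-1}.$$

For this $z$, all inequalities in (a)–(d) that do not involve $x_0$ hold at $x_j=a_j$. They continue to hold in a compact neighborhood of $(a_1,\dots,a_{d-1})$ within the positive orthant. On this neighborhood, the remaining inequalities hold as soon as $x_0$ is large enough. Lemma 2(2) with $i=0$ now provides $x$.

By (a)–(c) and the signs of $\varepsilon_j$ and $\omega_j$, all $s_j$ and $t_j$ are positive. Let $Y'\in S_d$ have diagonal entries $x_j$, entries $Y'_{j-1,j+2}=Y'_{j+2,j-1}=z_j$, and zeros elsewhere. These positions are distinct because $d\ge8$. The matrix $Y'$ is the sum over $j$ of the blocks

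$$\begin{pmatrix}x_{j-1}/2&z_j\\z_j&x_{j+2}/2\end{pmatrix},$$

placed in rows and columns $j-1$ and $j+2$. Hence, $Y'\succ0$ by (d).

The matrices $Y'$, $\operatorname{Diag}((s_j)_j)$, and $\operatorname{Diag}((t_j)_j)$ are covariant. Apply $Y\mapsto p^2V^{-1}YV^{-1}$ to each, and let $X$ be the block diagonal matrix of the results. Then $X\succ0$ is integral by Lemma 1. Its coordinates from Section 5.1 are $p^2$ times the conjugates of $x,z,s,t$, so (7) gives $h_j=g_j=0$. □

*Proof of Theorem 1.* Parts (2) and (3) follow from Propositions 4 and 3. For Part (1), let $X^0$ be block diagonal, with $VX'V$, $VX''V$, and $VX'''V$ diagonal and with the nonzero coordinates

$$x_0=p^2/L,\qquad s_j=-2x_0/\varepsilon_j\quad(j\in\{-2,0\}),\qquad t_j=p^2/\omega_j\quad(j\ne0).$$

These numbers are positive and give $h=g=0$. Since $V^2\succeq I$, we have $\operatorname{Tr}(X^0)\le5+(d-1)p^2\le p^3$. □

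## 6. Consequences for SDP-based Branch-and-Bound

For optimal solutions, the fifth equation can be moved into the objective.

**Corollary 1.** *Problem* (P-ISDP) *with objective $A_5\bullet X$ and the first four equations of Theorem 1 attains its optimum. Every optimal solution has trace at least $4^{F_{d-4}}$.*

*Proof.* The objective is integer-valued, and it is bounded from below by Lemma 3. By Theorem 1(2), its minimum exists and is at most $b_5$. Now apply Theorem 1(3). □

The regularity assumptions used in [5] do not prevent large solutions. With all five equations and $C=I$, the relaxation and its dual are both strictly feasible. Nevertheless, the relaxation has value at most $p^3$, and the integer optimum is at least $4^{F_{d-4}}$. This gap also determines a lower bound on the size of the tree.

**Corollary 2.** *Consider* (P-ISDP) *with $C=I$ and the five equations of Theorem 1. Every branch-and-bound tree that proves optimality using the SDP-relaxations and branchings $X_{ab}\le k$ or $X_{ab}\ge k+1$, $k\in\mathbb Z$, has $2^{2^{\Omega(n)}}$ nodes.*

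*Proof.* Define $D$ like $X^0$, but with the nonzero coordinates

$$x_0=1,\qquad s_j=-2/\varepsilon_j\quad(j\in\{-2,0\}),\qquad t_0=-L/\omega_0.$$

Then $X^0+\tau D$ is feasible for the relaxation for all $\tau\ge0$, and $\operatorname{Tr}(D)\le5+L\le165p^4$.

Since $2-\eta_j\ge4\sin^2(\pi/p)\ge16/p^2$, every entry of $V^{-1}$ is at most $-16/p^3$. Thus, every entry in a diagonal block of $D$ is at least $p^{-7}$. All other entries of $X^0+\tau D$ are zero. One branching therefore removes a set of parameters $\tau$ of measure at most $p^7$.

No leaf may contain a point of the relaxation with trace below the integer optimum. Hence, there are at least $(4^{F_{d-4}}-p^3)/(165p^{11})$ branchings. □

## 7. Systems with Two Equations

We now show that Theorem 1 cannot hold with two equations in place of five.

**Theorem 2.** *Suppose that at most two linear equations with integer coefficients of length at most $\ell$ have an integer solution $X\succeq0$ of order $n$. Then they have one of length polynomial in $n$ and $\ell$.*

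In the proof, an object is *short* if its length is polynomial in $n$ and $\ell$. Elements of a number field $\mathbb Q(\theta)$ are encoded in the power basis. We use the following standard facts, see [13, Chapters 3 and 5] and [2, Chapter 10].

- Linear algebra and Hermite normal forms preserve shortness. In particular, a short linear system with an integer solution has a short integer solution.
- An eigenvalue $\theta$ of a short rational matrix has a short minimal polynomial, and distinct eigenvalues have distance at least $2^{-\mathrm{poly}}$.
- Linear algebra over $\mathbb Q(\theta)$ preserves shortness. All conjugates of a nonzero short element have absolute value between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

*Proof.* Let $X^*$ be a solution and $\mathcal L$ the real span of the constraint matrices. After a short unimodular change of basis, their common kernel is spanned by unit vectors. Deleting the corresponding rows and columns, we may assume that this kernel is trivial.

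*Case 1: $\mathcal L$ contains no nonzero positive semidefinite matrix.* By separation, there is $R\succeq I$ orthogonal to $\mathcal L$. Proposition 1, applied to $R-I$, gives one of norm $2^{\mathrm{poly}}$. Rounding in a short basis of $\mathcal L^\perp$ and scaling yields a short integer matrix $R\succ0$ in $\mathcal L^\perp$. We add a sufficiently large short multiple of $R$ to a short integer solution of the linear equations.

*Case 2: $\mathcal L$ contains a short nonzero rational matrix $Z\succeq0$.* Write the system as $Z\bullet X=\beta$, $B\bullet X=\beta'$. After a unimodular change of basis, $Z$ consists of a positive definite leading block and zeros. The leading block of $X^*$ is then short. A further unimodular change turns this block into a matrix $G\succ0$, possibly empty, bordered by zeros. The rows of $X^*$ with these zero diagonal entries vanish, and we delete them.

It remains to find a short integer matrix $X\succeq0$ with leading block $G$ and $B\bullet X=\beta'$. Let $\tilde X$ be a short integer solution of these linear conditions, and let $B'$ be the trailing block of $B$. If $B'$ is indefinite or zero, Case 1 gives a short integer matrix $R\succ0$ with $B'\bullet R=0$. Adding a short multiple of $R$ to the trailing block of $\tilde X$ suffices.

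Otherwise, a change of sign and of basis splits $B'$ into a block $B_{22}\succ0$ and zero blocks $B_{23}$, $B_{33}$. There are two possibilities.

- If $B_{13}=0$, the equation and $\|X_{12}^*\|_F^2\le\operatorname{Tr}(G)\operatorname{Tr}(X_{22}^*)$ show that $X_{12}^*$ and $X_{22}^*$ are short. We replace the third block row and column of $X^*$ by zeros.
- If $B_{13}\ne0$, we add a large short multiple of $I$ to $\tilde X_{22}$ and restore the equation by an integer change of $\tilde X_{13}$. This makes the leading two-by-two block matrix positive definite. We then add a large short multiple of $I$ to $\tilde X_{33}$.

*Case 3: Neither case applies.* Let $0\ne Z\succeq0$ lie in $\mathcal L$, and let $A'$ complete it to a spanning set. If $(A'+\mathrm iZ)v=0$, then $v^*Zv=0$, so $Zv=A'v=0$ and $v=0$. Thus, the determinant does not vanish identically on $\mathcal L$. We may therefore take short constraint matrices $A$ and $B$ with $A$ nonsingular. Put $T:=A^{-1}B$.

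The definiteness of $B-\theta A$ can change only at eigenvalues $\theta$ of $T$. A positive definite matrix in $\mathcal L$ would thus give a short rational one, so there is none. After scaling $Z$ and possibly negating $A$ and $B$, we have $Z=B-\theta A$ for an irrational eigenvalue $\theta$. Let $\theta_1=\theta,\theta_2,\dots,\theta_q$ be its conjugates.

For $i\ge2$, an eigenvector $v$ for $\theta_i$ satisfies $0<v^*Zv=(\theta_i-\theta)v^*Av$, so $\theta_i$ is real. On the generalized eigenspace of $\theta_2$, the form $Z$ is positive definite, and $T$ is self-adjoint with respect to it. Hence, $\theta_2$ is semisimple, and by conjugation all $\theta_i$ are.

Let $E_i$ be the spectral projection onto $U_i:=\ker(T-\theta_iI)$. Put $E_0:=I-\sum_{i\ge1}E_i$, which is rational, and $Q:=I-E_1$. These projections are polynomials in $T$, so $AE_i=E_i^\top A$. With $X_{ij}:=E_iXE_j^\top$ and $f_i(X):=A\bullet X_{ii}$, we obtain

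$$A\bullet X=A\bullet X_{00}+\sum_{i\ge1}f_i(X),\qquad B\bullet X=B\bullet X_{00}+\sum_{i\ge1}\theta_if_i(X).\tag{8}$$

The kernel of $Z$ is $U_1$, so the equations imply $\|QX^*Q^\top\|\le2^{\mathrm{poly}}$. Together with (8), this bounds $X_{00}^*$ and all the conjugate numbers $f_i(X^*)$. Their denominators are short because $X^*$ is integral. Hence, they are short themselves.

For $i\ge2$, the form $A$ is definite on $U_i$. If the $f_i(X^*)$ vanish, then $X_{ii}^*=0$ for $i\ge2$, and by conjugation also for $i=1$. In this case, $X^*=X_{00}^*$ is short. Otherwise, define the short rational matrix

$$X^\circ:=X_{00}^*+\sum_{i\ge1}\frac{f_i(X^*)}{\dim U_i}\,E_iA^{-1}.$$

The identity $E_iA^{-1}=A^{-1}(E_i^\top AE_i)A^{-1}$ shows that $QX^\circ Q^\top$ is positive semidefinite with range

$$\Omega:=\operatorname{Range}(X_{00}^*)\oplus U_2\oplus\dots\oplus U_q.$$

Let $\mathcal V$ consist of all $\Delta\in S_n$ with range in $\Omega\oplus U_1$, $\Delta_{00}=0$, and $f_i(\Delta)=0$ for $i\ge1$. This subspace has a short rational description, and $X^*\in X^\circ+\mathcal V$. By (8), every matrix in $X^\circ+\mathcal V$ satisfies the equations.

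For $\delta=2^{-\mathrm{poly}}$, Minkowski's theorem gives a short nonzero integer combination $\rho$ of $1,\theta,\dots,\theta^{q-1}$ whose conjugates satisfy $|\rho_i|\le\delta$ for $i\ge2$. The denominator of its norm is bounded independently of $\delta$, so $|\rho_1|\ge2^{-\mathrm{poly}}/\delta$. The matrix

$$P:=E_0+\sum_{i\ge1}\rho_iE_i$$

is rational, with a short denominator $N_0$ independent of $\rho$. The map $\Delta\mapsto P\Delta P^\top$ is an automorphism of $\mathcal V$.

Fix a short basis $(\Delta_k)$ of $\mathcal V$ with entries in $N_0^2\mathbb Z$. Subtracting an integer combination of the integer matrices $P\Delta_kP^\top$ from $X^*$, we obtain a short integer matrix

$$\hat X=X^\circ+P\Delta P^\top,\qquad\Delta\in\mathcal V,\qquad\|\Delta\|\le\sum_k\|\Delta_k\|.$$

Since $\Delta_{00}=0$, we have $\|Q(\hat X-X^\circ)Q^\top\|\le\delta\,2^{\mathrm{poly}}$, where the polynomial does not depend on $\delta$. For a suitable $\delta$, the matrix $Q\hat XQ^\top$ is therefore positive definite on $\Omega$, with margin $2^{-\mathrm{poly}}$.

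Finally, $A$ is nondegenerate on $U_1$. It is also indefinite there, since otherwise $Z\pm\mu A\succ0$ for small $\mu>0$ and a suitable sign. Diagonalizing this form over $\mathbb Q(\theta)$ gives a short matrix $R_1\succeq0$ with range $U_1$ and $A\bullet R_1=0$. The sum $R$ of its conjugates $R_i$ lies in $\mathcal V$, and we scale it to have entries in $N_0^2\mathbb Z$.

Choose $\rho'$ and $P'$ as above for a much smaller $\delta'=2^{-\mathrm{poly}}$, and add the integer matrix $P'RP'^\top=\sum_i(\rho'_i)^2R_i$ to $\hat X$. The terms with $i\ge2$ use less than half of the margin on $\Omega$. The term with $i=1$ makes the Schur complement on $U_1$ positive definite. The result is a short solution. □

## 8. An Exponential Bound for Mixed-Integer Problems

Theorem 1 raises the question whether even longer solutions can be necessary. Proposition 2 does not directly bound optimal solutions if the objective involves continuous variables, since the optimal value then need not be rational. We close this gap by a recursion on flat directions, in the spirit of [7]. The result covers both the primal and the dual form in [5].

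**Theorem 3.** *Let $S\subseteq\mathbb R^N$ be defined by linear inequalities and a linear matrix inequality of order $n\ge2$. Let these data and $b\in\mathbb Z^N$ be integers of length at most $\ell$. If*

$$v:=\sup\,\{b^\top y\;:\;y=(x,z)\in S,\ x\in\mathbb Z^k\}$$

*is attained, then it is attained by a point with $\log\|y\|_\infty\le\ell\,n^{O(N^8)}$.*

*Proof.* Describe the matrix inequality by its principal minors, and fix an optimal solution $(x^*,z^*)$. We apply Proposition 2 a total of $O(N^2)$ times, with $O(N)$ free variables and at most two blocks of $O(N)$ quantified variables. Each application, together with the subsequent linear algebra, multiplies the largest length by $n^{O(N^6)}$. All numbers obtained thus have the claimed length.

First, apply Proposition 2 to

$$\{(x,t):\exists z\ \ (x,z)\in S,\ b^\top(x,z)\ge t\}.$$

This gives an integer $t\le v$. We maintain a rational affine subspace $H\ni x^*$, initially $\mathbb R^k$. Let $S_H:=\{(x,z)\in S:x\in H\}$, and let $Y_H$ be its projection onto $x$. Each round has three steps.

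*Step 1.* Find affinely independent points $x^0,\dots,x^r$ spanning the affine hull of $Y_H\cap\mathbb Z^k$. The first comes from Proposition 2. If the points found so far do not span, one of the integer equations $a^\top x=\beta$ of their affine hull is violated by an integer point of $Y_H$. Proposition 2, applied to $Y_H\cap\{x:\pm(a^\top x-\beta)\ge1\}$, gives the next point. Replace $H$ by the resulting affine hull.

*Step 2.* If $v=\sup\{b^\top y:y\in S_H\}$, the convex set

$$\{x:\exists z\ \forall y'\quad(x,z)\in S_H\ \text{ and }\ (y'\in S_H\Rightarrow b^\top y'\le b^\top(x,z))\}$$

contains $x^*$. Proposition 2 gives the integer part of an optimal solution, and we stop. This always happens if $\dim H=0$.

*Step 3.* Otherwise, there is $\bar y=(\bar x,\bar z)\in S_H$ with $b^\top\bar y>v$. Let $Y^>$ and $Y^t$ be the projections onto $x$ of the subsets of $S_H$ with $b^\top y>v$ and $b^\top y\ge t$, respectively. The convex set $Y^>$ contains no integer point. Its affine hull is $H$, because it contains an initial piece of each segment from $\bar x$ to $x^i$.

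By the flatness theorem [6], some $a\in\mathbb Z^k$ is nonconstant on $H$ and bounded on $Y^>$. This also holds if $Y^>$ is unbounded. Indeed, apply the theorem to an increasing sequence of compact convex subsets that exhausts its relative interior. Only finitely many lattice directions in $H$ have bounded width, with the given bound, on a fixed ball. One direction therefore works for the whole sequence.

For small $\mu>0$, we have $(1-\mu)\bar x+\mu Y^t\subseteq Y^>$. Hence, $a$ is also bounded on $Y^t$. For some $i\in[r]$, the convex set

$$\{(a,\beta):a^\top(x^i-x^0)\ge1,\quad|a^\top x|\le\beta\ \ \forall x\in Y^t\}$$

therefore contains an integer point. Choose one by Proposition 2. Since $x^*\in Y^t$, we have $|a^\top x^*|\le\beta$. Intersect $H$ with the hyperplane $a^\top x=a^\top x^*$ and start the next round.

The dimension of $H$ decreases in each round, so we stop after at most $k+1$ rounds with an optimal integer part $x$. The numbers $R$ for which $x$ has an optimal completion $z$ with $\|z\|_\infty\le R$ form a half-line, defined with two quantifier blocks. A last application of Proposition 2 bounds $R$. □

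*Remark 1.* For a fixed number of variables, the bound in Theorem 3 is polynomial. For continuous SDPs, polynomial bounds hold both for few variables in the dual form and for few equations in the primal form. Theorems 1 and 3 show that only the first of these statements survives integrality.

## 9. Conclusions

The question in [5, Remark 1(3)] has two answers. Variable bounds of exponential length preserve an optimal solution of every MISDP that has one. The polynomial bound for a fixed number of constraints fails, however, already for feasibility with five equations and for optimization with four. The example with five equations has coefficients of polynomial magnitude and satisfies both Slater conditions for the trace objective. The integer points obey linearly many equations that the relaxation does not enforce.

Two gaps remain. By Theorems 1 and 2, the least number of equations that can force superpolynomial length for feasibility in (P-ISDP) is three, four, or five, and we have not determined which. Moreover, for five equations the worst-case length lies between $2^{\Omega(n)}$ and $\ell\,2^{n^{O(1)}}$, and the correct power of $n$ in the exponent is open.
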